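# The Price of Memory in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging gradients over a long past gives good last-iterate guarantees on convex problems. We determine what it costs without convexity. The cost is governed by the *total forgetting* $\Gamma_N=\sum_{k<N}(1-\beta_k)$, where $\beta_k$ is the weight given to the past at iteration $k$. For every deterministic rule that adapts stepsizes and weights to the observed values and gradients, we construct a smooth Polyak–Łojasiewicz function on $\mathbb R^4$ on which the error decays no faster than $\exp(-O(\Gamma_N/\kappa))$, where $\kappa$ is the condition number. On general smooth functions, the squared gradient norm decays no faster than $1/\Gamma_N$. Iterate averaging does not help, and both rates are attained. In particular, polynomial memory of degree $p$ needs $\exp(\Theta(1/(p\varepsilon^2)))$ iterations to find an $\varepsilon$-stationary point, even under the best such stepsize rule. Gradient descent needs $O(1/\varepsilon^2)$.

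## 1 INTRODUCTION

We consider the minimization of a smooth, possibly nonconvex function:

$$f^*=\inf_{x\in\mathbb R^d}f(x).\tag{P}$$

Orvieto, Kohler and Lucchi (2019) classified momentum methods by how quickly they forget past gradients. For polynomial forgetting they derived the algorithm

$$x_{k+1}=x_k+\frac{k}{k+p}(x_k-x_{k-1})-\frac{p}{k+p}\,\eta\nabla f(x_k).\tag{MemSGD-p}$$

They proved that, for convex $f$ and $p\ge2$, its last iterate converges at rate $O(1/k)$, up to a noise floor when gradients are stochastic. The algorithm is the case $\beta_k=k/(k+p)$, $\eta_k=\eta$ of

$$m_k=\beta_km_{k-1}+(1-\beta_k)\nabla f(x_k),\qquad x_{k+1}=x_k-\eta_km_k.\tag{MEM}$$

In their experiments, long memory helped on a convex loss but not on neural networks. They suggested outdated gradients as the cause and left the matter open. Another possible cause is the constant stepsize. An adaptive rule could slow down when the memory is stale and speed up when it is accurate. We therefore ask: *how much of the convex guarantee can be kept without convexity, if the stepsize is chosen adaptively?*

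Our contributions are the following.

1. We prove a lower bound for (MEM) that depends only on the total forgetting $\Gamma_N$. It allows adaptive stepsizes and weights, and holds in dimension four on functions whose stationary points are all global minimizers (Sec. 4.1).
2. We deduce that polynomial memory is exponentially slower than gradient descent in the worst case.
3. We match the bound for every sequence of weights. For polynomial weights, MemSGD-p itself attains it asymptotically, up to a noise floor if gradients are stochastic (Sec. 4.2).
4. For completely unrestricted stepsizes, we show that polynomial memory still excludes linear convergence (Sec. 4.3).

Proofs are in the appendix.

## 2 RELATED WORK

| Function | Methods | Iterations needed | Reference |
|---|---|---|---|
| Smooth | All, high dimension | $\Omega(L\Delta/\varepsilon^2)$ | Carmon et al. (2020) |
| Smooth, PL | Deterministic, high dimension | $\Omega(\kappa\log(\Delta/\varepsilon))$ | Yue et al. (2023) |
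| Smooth | Polynomial memory, $d=4$ | $\exp(\Omega(L\Delta/(p\varepsilon^2)))$ | Cor. 4.3 |
| Smooth, PL | Polynomial memory, $d=4$ | $(\Delta/\varepsilon)^{\Omega(\kappa/p)}$ | Cor. 4.3 |

*Table 1: Lower bounds for first-order methods as $\varepsilon\to0$. Accuracy is the gradient norm for smooth functions and the suboptimality for Polyak–Łojasiewicz (PL) functions. Notation is in Sec. 3.1.*

**Benefits of long memory.** Gradient flows with memory were studied by Cabot et al. (2009), and stochastic algorithms with polynomial memory by Gadat et al. (2018). On convex problems, increasing momentum gives good last-iterate guarantees (Ghadimi et al., 2015; Orvieto et al., 2019). The lower bounds of Li et al. (2022) and Peng et al. (2026) exhibit stochastic settings in which short memory is suboptimal. Our bound goes in the opposite direction.

**Limits of momentum.** Goujaud et al. (2023) and Ma and Zhang (2026) prove lower bounds for Heavy-ball on smooth strongly convex and convex functions. The latter also group iterations by products of momentum parameters. Kuruzov et al. (2026) relate forgetting to the acceleration of subspace methods. These works concern the loss of acceleration. The general nonconvex bounds in Table 1 are matched by gradient descent and do not depend on memory. We know of no earlier nonconvex lower bound that captures the dependence on memory for all adaptive stepsize rules.

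**Techniques.** We use a resisting oracle (Nemirovski and Yudin, 1983). As in Cartis et al. (2010) and Drori and Shamir (2020), we first construct a trajectory and then interpolate it, here with the extension theorem of Azagra et al. (2018). Powell (1977) observed, for conjugate gradients, that a search direction can remain almost orthogonal to the gradient, and our oracle enforces such a state. The upper bounds use standard Lyapunov arguments for momentum (e.g. Liu et al., 2020).

## 3 MEMORY METHODS

### 3.1 TOTAL FORGETTING

We use two assumptions.

**(H1)** $f$ is bounded below and $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.

**(H2)** $f$ is $\mu$-PL: $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

We write $\kappa=L/\mu\ge1$ and $\Delta=f(x_0)-f^*$.

**Definition.** A **memory method** runs (MEM) from a fixed $x_0$, with $\beta_0=0$. The parameters $\beta_k\in[0,1]$ and $\eta_k\in[0,\infty)$ are arbitrary deterministic functions of $(x_j,f(x_j),\nabla f(x_j))_{j\le k}$ and of $L,\mu,f^*$. The **total forgetting** of a run is

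$$\Gamma_N=\sum_{k=0}^{N-1}(1-\beta_k).$$

The definition covers all stepsize schedules, normalized or norm-clipped updates, scalar Adagrad and Polyak stepsizes, and adaptive restarts. No upper bound on $\eta_k$ is imposed.

A memory function $\mathfrak m$ in the sense of Orvieto et al. is increasing with $\mathfrak m(0)=0$. It corresponds to $\beta_k=\mathfrak m(k)/\mathfrak m(k+1)$, so that $\Gamma_N\le1+\log(\mathfrak m(N)/\mathfrak m(1))$. For the weights of MemSGD-p,

$$p\log(1+N/p)\le\Gamma_N\le1+p\log(1+N/p).\tag{1}$$

### 3.2 WHY DESCENT REQUIRES FORGETTING

We outline the mechanism in the plane. Suppose all gradients have unit length. Let $Y$ and $Z$ be the components of $m_k$ along and across the current gradient.

As the iterate moves, an adversary turns the gradient away from $m_k$, by one radian per unit of distance, until the two are orthogonal. During this rotation $\dot Z=Y$. The objective therefore decreases at rate

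$$\frac{Y}{\|m_k\|}\le\frac YZ=\frac{d}{dt}\log Z.$$

After the rotation it stays constant. A memory update multiplies $Z$ by exactly $\beta_k$, and $Z$ never exceeds one. Apart from an initial term, the total descent is thus at most $\sum_k\log(1/\beta_k)$, whatever the stepsizes.

This outline leaves two difficulties. First, an adaptive method can steer back to points where the adversary has already answered. We use a third coordinate to force the path to climb, at a cost of the same order. Second, the PL inequality must hold away from the path too. We obtain it from a fourth coordinate, whose partial derivative vanishes along the path.

## 4 LOWER BOUND AND MATCHING RATES

### 4.1 THE LOWER BOUND

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $d\ge4$ and $L,\mu,\Delta>0$ with $\kappa\ge C$. For every memory method on $\mathbb R^d$ there is a function $f$ satisfying (H1) and (H2), with $f(x_0)-f^*=\Delta$, such that*

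$$f(x)-f^*\ge\frac\Delta2\exp\left(-\frac{C\,\Gamma_N}{\kappa}\right)$$

*for all $N\ge1$ and all $x\in\operatorname{conv}\{x_0,\dots,x_N\}$.*

One function serves for all $N$. Gradients are exact, so the bound applies under any upper bound on the noise variance. Taking $\kappa=C\Gamma$ and applying (H2) gives a bound on stationarity.

**Corollary 4.2.** *Let $d\ge4$, $L,\Delta>0$ and $\Gamma\ge1$. For every memory method there is an $f$ satisfying (H1), with $f(x_0)-f^*=\Delta$, such that*

$$\|\nabla f(x)\|^2\ge\frac{L\Delta}{eC\,\Gamma}$$

*whenever $\Gamma_N\le\Gamma$ and $x\in\operatorname{conv}\{x_0,\dots,x_N\}$.*

Substituting (1) gives the result for polynomial memory.

**Corollary 4.3.** *For $\beta_k=k/(k+p)$ and any stepsize rule allowed by the definition, the two bounds become, respectively,*

$$f(x)-f^*\ge\frac{\Delta}{2e}\Big(1+\frac Np\Big)^{-Cp/\kappa},\qquad\|\nabla f(x)\|^2\ge\frac{L\Delta}{eC\,(1+p\log(1+N/p))}.$$

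*In the second bound the function depends on $N$.*

So the $O(1/N)$ rate of MemSGD-p can extend to PL functions only if $p\ge\kappa/C$. On general smooth functions, no fixed $p$ admits a polynomial rate.

### 4.2 MATCHING UPPER BOUNDS

For arbitrary weights, it suffices to wait until half of the memory has been replaced.

**Theorem 4.4.** *Assume (H1), and let the weights be arbitrary. Set $\eta_k=1/(2L)$ at $k=0$ and whenever the product of the $\beta_j$ since the previous move, including $\beta_k$, is at most $1/2$. Set $\eta_k=0$ otherwise. Then*

$$\min_{k<N}\|\nabla f(x_k)\|^2\le\frac{8L\Delta}{\Gamma_N}.$$

*If (H2) also holds, then $f(x_N)-f^*\le\Delta\exp(-\Gamma_N/(8\kappa))$.*

| Forgetting | $\mathfrak m(t)$ | Squared gradient norm | Error under PL |
|---|---|---|---|
| Decaying | $\log(1+t)$ | $\Theta(1/\log\log N)$ | $(\log N)^{-\Theta(1/\kappa)}$ |
| Polynomial | $t^p$ | $\Theta(1/(p\log N))$ | $N^{-\Theta(p/\kappa)}$ |
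| Exponential, $\alpha\le1$ | $e^{\alpha t}-1$ | $\Theta(1/(\alpha N))$ | $e^{-\Theta(\alpha N/\kappa)}$ |
| Instantaneous | – | $\Theta(1/N)$ | $e^{-\Theta(N/\kappa)}$ |

*Table 2: Worst-case rates under the best stepsize rule, for large $N$, $L=\Delta=1$ and $\kappa\ge C$.*

For polynomial weights, waiting is unnecessary. The next result uses the same stepsize condition as Orvieto et al.

**Theorem 4.5.** *Assume (H1). Run MemSGD-p with $p\ge2$, $0<\eta\le\frac{p-1}{pL}$ and conditionally unbiased gradients whose mean squared error is at most $\varsigma^2$. Let $k_0=\lceil p/(L\eta)\rceil$ and $\Delta'=\Delta+\eta\varsigma^2\Gamma_{k_0}$. For $N>k_0$,*

$$\min_{k<N}\mathbb E\|\nabla f(x_k)\|^2\le\frac{10L\Delta'}{p\log\frac{N+p}{k_0+p}}+8L\eta\varsigma^2.$$

*If (H2) also holds, then*

$$\mathbb E[f(x_N)-f^*]\le2\Delta'\Big(\frac{k_0+p}{N+p}\Big)^{p/(5\kappa)}+7\kappa\eta\varsigma^2.$$

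### 4.3 UNRESTRICTED STEPSIZES

Theorem 4.1 does not cover random or negative stepsizes, or line searches that evaluate trial points. A weaker bound holds for all of these.

**Proposition 4.6.** *For every $N\ge1$ there are a quadratic on $\mathbb R^{2N^2}$, with Hessian eigenvalues in $[1,2]$, and a starting point with $\Delta>0$, such that (MEM) satisfies*

$$f(x_N)-f^*\ge\frac{\Delta}{1024N^6}\prod_{k=1}^{N-1}\beta_k$$

*for all $\beta_1,\dots,\beta_{N-1}\in(0,1]$ and all real $\eta_0,\dots,\eta_{N-1}$.*

For $\beta_k=k/(k+p)$ with $p\ge1$, the product is at least $N^{-p}$. Hence no choice of stepsizes gives a dimension-free linear rate.

## 5 CONCLUSION

On smooth nonconvex functions, $N$ iterations of a memory method are worth $\Theta(\Gamma_N)$ iterations of gradient descent in the worst case. For polynomial memory this is only $\Theta(p\log N)$, so the convex guarantee of Orvieto et al. has no polynomial nonconvex counterpart.

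Our constant $C$ exceeds $10^{12}$ and is not optimized. The theorem therefore describes scaling and does not predict particular experiments. It does not cover coordinatewise preconditioning, Nesterov-type updates that add a separate fresh gradient, or functions with Lipschitz Hessian. Whether randomized stepsizes or line searches can avoid the exponential cost is open.

# Appendix

## A Notation and an Extension Theorem

The Euclidean norm is $\|\cdot\|$. We split $q\in\mathbb R^3$ into a horizontal part $q^H\in\mathbb R^2$ and a vertical part $q^V\in\mathbb R$, and also use the norm $|q|=\|q^H\|+|q^V|$. We write $\nu(\theta)=(\cos\theta,\sin\theta)$ and $a_+=\max(a,0)$. Recall that a nonnegative $M$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2M\phi$.

**Theorem A.1** (Azagra et al., 2018, Thm. 3.4). *Let $E\subset\mathbb R^d$ be any nonempty set. Let $F:E\to\mathbb R$ and $G:E\to\mathbb R^d$ satisfy, for all $x,y\in E$,*

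$$F(y)\le F(x)+\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|G(x)-G(y)\|^2.$$

*Put $P_y(x)=F(y)+\langle G(y),x-y\rangle+\frac M2\|x-y\|^2$, and let $\operatorname{conv}$ denote the convex envelope. Then*

$$\phi=\operatorname{conv}\Big(\inf_{y\in E}P_y+\tfrac M2\|\cdot\|^2\Big)-\tfrac M2\|\cdot\|^2$$

*is $M$-smooth, with $\phi=F$ and $\nabla\phi=G$ on $E$.*

We use two consequences. First, the hypothesis holds with $M=5A$ if, for all $x,y\in E$,

$$\|G(x)-G(y)\|\le A\|x-y\|,\qquad|F(y)-F(x)-\langle G(x),y-x\rangle|\le A\|x-y\|^2.\tag{W}$$

To see this, average the second inequality over both orders of $x,y$ and use $A+A/20\le5A/4$.

Second, $\phi\ge\psi$ whenever $\psi\le P_y$ for all $y\in E$ and $\psi+\frac M2\|\cdot\|^2$ is convex. We call this the *comparison property*.

## B Proof of Theorem 4.1

It suffices to treat $d=4$, since $f$ can ignore further coordinates. Fix $K\ge30$ and a memory method with $x_0=0$. We construct an $L_0$-smooth, $\frac1{16K}$-PL function, with $L_0$ an absolute constant, such that $f(0)=K$, $f^*=0$ and

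$$f\ge\tfrac K2e^{-30\Gamma_N/K}\quad\text{on }\operatorname{conv}\{x_0,\dots,x_N\},\text{ for all }N\ge1.\tag{2}$$

The theorem then follows with $C=480L_0$. Indeed, take $K=\kappa/(16L_0)$ and the function $\frac\Delta Kf(\gamma(x-x_0))$, where $\gamma^2=LK/(L_0\Delta)$. This change of variables maps memory methods to memory methods and preserves the weights.

### B.1 The adversary

Every reported gradient has fourth coordinate zero, so the iterates stay in $\mathbb R^3$. The adversary keeps an angle $\theta$, a lift $\lambda\in[0,1]$ and a counter $w$, all initially zero. It reports the value $F$ and gradient $G$ given by

$$\rho=e^{-w/(2K)},\qquad n=(\nu(\theta),\lambda),\qquad F=K\rho^2,\qquad G=-\rho n.$$

Let $q=q_k=-m_k$ be the current direction, and define

$$u=q/|q|,\qquad Y=\langle q^H,\nu(\theta)\rangle,\qquad Z=\langle q^H,\nu(\theta-\pi/2)\rangle.$$

Once the method has chosen $\beta_k$ and $\eta_k$, the adversary moves from $x_k$ to $x_{k+1}$ according to

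$$\dot x=\rho u,\qquad\dot w=\langle n,u\rangle,\qquad\dot\theta=\mathbf 1\{Y>0\},\qquad\dot\lambda=\dot\theta-2u^V.\tag{3}$$

The lift is held at $0$ or $1$ whenever (3) would take it outside $[0,1]$.

The following invariant holds throughout:

$$q^H\ne0,\qquad q^V\ge0,\qquad Y\ge0,\qquad Z\ge0.\tag{I}$$

It holds for $q_0=n$. Along a segment, $\nu(\theta)$ turns away from $q^H$ and stops when they are orthogonal, which preserves (I). The update $q_k=\beta_kq_{k-1}+(1-\beta_k)\rho n$ also preserves it, since it acts as

$$(Y,Z,q^V)\mapsto\beta_k(Y,Z,q^V)+(1-\beta_k)\rho\,(1,0,\lambda).\tag{4}$$

By (I), $\dot w=Y/|q|+\lambda u^V$ satisfies

$$0\le\dot w\le\min(1,\dot\theta+u^V).\tag{5}$$

So $\rho$ is nonincreasing, and the height $x^V$ is nondecreasing.

On one segment, $\theta$ moves for time at most $\pi/2$. Afterwards $\dot w=-\lambda\dot\lambda/2$, so $w$ grows by at most a further $1/4$. Hence $\rho$ is bounded away from zero on the whole ray, and $x_{k+1}$ is reached in finite time.

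Let $0=t_0\le t_1\le\cdots$ be the times at which the iterates are reached. All times below lie in $\bigcup_k[t_k,t_{k+1}]$. The functions $x,\theta,\lambda,w$ are continuous and piecewise smooth, and

$$\dot F=-\rho^2\dot w=\langle G,\dot x\rangle.\tag{6}$$

### B.2 Descent is bounded by forgetting

**Lemma B.1.** *For all $N\ge1$, $w(t_N)\le30\,\Gamma_N$.*

*Proof.* Consider the potential

$$U=q^V-\lambda Y+3Z+2\|q^H\|.$$

By (I), $|q|\le U\le5|q|$.

Along a segment, $\dot Y=-Z\dot\theta$, $\dot Z=Y\dot\theta$ and $Y=Y\dot\theta$. Whether or not the lift is held, $\dot\lambda\le\dot\theta$ and $\lambda\dot\lambda\le\lambda(\dot\theta-2u^V)$. The first of these gives

$$\dot U=-\dot\lambda Y+\lambda Z\dot\theta+3Y\dot\theta\ge(2Y+\lambda Z)\dot\theta.$$

The second, together with $\dot\theta-u^V\le\dot\theta\|u^H\|$ and $\|q^H\|\le Y+Z$, gives

$$\dot w+\lambda\dot\lambda\le\frac Y{|q|}+\lambda(\dot\theta-u^V)\le\frac{(2Y+\lambda Z)\dot\theta}{|q|}\le5\frac{\dot U}U.$$

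Let $U_k^-$ and $U_k^+$ be the values of $U$ at the start and end of segment $k$. Since $w(0)=\lambda(0)=0$,

$$w(t_N)\le5\sum_{k<N}\log(U_k^+/U_k^-).$$

By (4), an update multiplies $q^V-\lambda Y+3Z$ by exactly $\beta_k$. It multiplies $\|q^H\|=\sqrt{Y^2+Z^2}$ by at least $\beta_k$. Hence $U_k^-\ge\beta_kU_{k-1}^+$.

Split $\{0,\dots,N-1\}$ into blocks, starting a new one at every index with $\beta_k<1/2$. Index $0$ is such an index. In a block $\{i,\dots,j\}$, (4) gives $|q_i|\ge\rho(t_i)/2$. Moreover, $q_j$ is a convex combination of $q_i$ and vectors $\rho n$ with $|\rho n|\le2\rho(t_i)$. Thus $|q_j|\le4|q_i|$ and $U_j^+\le20U_i^-$. Therefore

$$\sum_{k=i}^j\log\frac{U_k^+}{U_k^-}\le\log20+\sum_{k=i+1}^j\log\frac1{\beta_k}\le6\sum_{k=i}^j(1-\beta_k).$$

Here we used $\log20<3<6(1-\beta_i)$, and $\log(1/\beta)\le2(1-\beta)$ on $[1/2,1]$. Summing over blocks proves the lemma. ∎

### B.3 The path cannot return

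Call an interval $[s,t]$ *flat* if $\int_s^tu^V\le1/20$.

**Lemma B.2.** *On a flat interval $[s,t]$:*

*(a) $\int_s^t\rho\le7\|x(t)-x(s)\|$;*

*(b) $w(t)-w(s)\le5$, and hence $\rho(t)\ge\rho(s)/2$.*

*Proof.* Assume $s<t$. For $r\in[s,t]$ write $\tau=\theta(r)-\theta(s)$. While $\lambda<1$ we have $\dot\lambda\ge\dot\theta-2u^V$. Integrate this from the last time in $[s,r]$ at which $\lambda=1$, or from $s$ if there is none. We obtain

$$\lambda(r)\ge\min(1,\tau)-1/10.\tag{7}$$

(a) Define the linear form $\ell(q)=\langle q^H,\nu(\theta(s)-\pi/4)\rangle+3q^V$ and the convex cone $\mathcal C=\{q:\ell(q)\ge|q|/2\}$.

The direction in use just after time $s$ lies in $\mathcal C$, because for it $\ell(q)=(Y+Z)/\sqrt2+3q^V$, with $Y,Z$ evaluated at $s$. Every $n(r)$ with $r\in[s,t]$ also lies in $\mathcal C$. Indeed, by (7),

$$\ell(n)-\tfrac12|n|=\cos(\tau+\tfrac\pi4)+\tfrac52\lambda-\tfrac12\ge\cos(\tau+\tfrac\pi4)+2\min(1,\tau)-0.7.$$

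The right side is at least $1/\sqrt2+\tau-0.7>0$ for $\tau\le1$, and at least $0.3$ for $\tau\ge1$.

All later directions in the interval are nonnegative combinations of these vectors. Hence $\ell(\dot x)\ge\rho/2$. Since $\ell$ has Euclidean norm $\sqrt{10}<7/2$, integration proves (a).

(b) We show that $\theta(t)-\theta(s)\le1+\pi+1/6$. Then (b) follows from (5) and $K\ge30$.

Suppose $\theta(t)-\theta(s)>1+\pi$. Choose $s'$ with $\theta(s')=\theta(s)+1$, and let $\bar q$ be the direction in use just after $s'$. By (7), $\lambda\ge0.9$ on $[s',t]$. Unrolling the updates, each direction in this interval has the form

$$q=a\bar q+\sum_jc_jn(t_j),\qquad a,c_j\ge0,\quad t_j\in[s',t].$$

Put $\Omega=\sum_jc_j$.

By (I), the angle of $\bar q^H$ lies in $[\theta(s')-\pi/2,\theta(s')]$. So there is a time $s''\in(s',t)$, with $\theta(s'')\le\theta(s')+\pi$, at which $\nu(\theta)$ is opposite to $\bar q^H$. At that time,

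$$0\le Y\le\Omega-a\|\bar q^H\|.$$

Later updates preserve the inequality $\Omega\ge a\|\bar q^H\|$. Thus on $(s'',t)$ we have $\|q^H\|\le2\Omega$ and $q^V\ge0.9\Omega$, which gives $u^V\ge0.3$. Flatness now implies $t-s''\le1/6$. Since $\dot\theta\le1$, the claim follows. ∎

**Lemma B.3.** *The path is injective, and on it $(F,G)$ satisfies (W) with $A=2\cdot10^4$. Moreover, for $s\le t$,*

$$0\le F(s)-F(t)\le5\rho(s)^2+200\,\rho(s)\big(x^V(t)-x^V(s)\big).\tag{8}$$

*Proof.* Cut $[s,t]$ into full pieces with $\int u^V=1/20$, followed by one flat remainder. By (6) and Lemma B.2(b), $F$ falls by at most $5\rho(r)^2$ on a piece starting at $r$. A full piece gains height $\int\rho u^V\ge\rho(r)/40$. Summing over pieces and using $\rho(r)\le\rho(s)$ gives (8).

Now let $s<t$ and $D=\|x(t)-x(s)\|$.

Suppose $[s,t]$ is flat. From (3) and (5), $\|\dot x\|\le\rho$ and $\|\dot G\|\le(\sqrt5+\sqrt2/(2K))\rho\le3\rho$. By Lemma B.2(a), this part of the path has length at most $7D$, and $G$ varies along it by at most $21D$. By (6), the Taylor remainder from either endpoint is at most $147D^2$.

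Suppose $[s,t]$ is not flat. Its first full piece gives $\rho(s)\le40D$. So both gradients have norm at most $57D$, and (8) gives $|F(t)-F(s)|\le16000D^2$.

In both cases $D>0$ and (W) holds. ∎

### B.4 Extension to three dimensions

Let $M=5A=10^5$. Let $\phi$ be the extension of $(F,G)$ from the path to $\mathbb R^3$ given by Theorem A.1.

**Lemma B.4.** *We have $\phi\ge0$ everywhere, and $\phi\ge F(t_N)/2$ on $\operatorname{conv}\{x_0,\dots,x_N\}$.*

*Proof.* Since $\|G\|^2\le2\rho^2$, Young's inequality gives

$$P_{x(t)}(x)\ge F(t)-\rho(t)^2+\tfrac M4\|x-x(t)\|^2\ge0.\tag{9}$$

Comparison with $\psi=0$ proves the first claim.

For the second, write $\rho_N=\rho(t_N)$ and take

$$\psi(x)=\tfrac K2\rho_N^2-\tfrac M4(x^V-x_N^V)_+^2.$$

Then $\psi+\frac M2\|\cdot\|^2$ is convex. For $t\le t_N$, (9) gives $P_{x(t)}\ge(K-1)\rho_N^2\ge\psi$.

For $t>t_N$, put $h=x^V(t)-x_N^V\ge0$. Using (8), (9) and the inequality $(a-h)^2+a_+^2\ge h^2/2$, we get

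$$P_{x(t)}-\psi\ge(\tfrac K2-6)\rho_N^2-200\rho_Nh+\tfrac M8h^2\ge(\tfrac K2-7)\rho_N^2\ge0.$$

By comparison, $\phi\ge\psi$. Finally, $\psi=F(t_N)/2$ on the half-space $\{x^V\le x_N^V\}$, which contains $x_0,\dots,x_N$. ∎

### B.5 Enforcing the PL inequality

**Lemma B.5.** *There is an $L_0$-smooth, $\frac1{16K}$-PL function $f$ on $\mathbb R^3\times\mathbb R$, with $L_0$ absolute and $\min f=0$, such that $f(x,0)=\phi(x)$ for all $x$ and $\nabla f(x(t),0)=(G(t),0)$ for all $t$.*

*Proof.* **Step 1: a PL extension.** Define

$$R(x,y)=\sqrt{\phi(x)+y^2/K},\qquad S=R+2y/\sqrt K,\qquad\Phi=S_+^2.$$

The function $R^2$ is nonnegative and $M$-smooth. Hence, on $\{R>0\}$, $\|\nabla R\|\le\sqrt{M/2}$, and $\nabla R$ is locally Lipschitz with $\|\nabla^2R\|\le M/R$ almost everywhere. Also $S\le3R$ and $\|\nabla S\|\le\sqrt M$. So $\nabla\Phi=2S_+\nabla S$ is locally $8M$-Lipschitz on this set.

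If $R(z_0)=0$, then $R(z)\le\sqrt{M/2}\,\|z-z_0\|$ for all $z$. Thus $\nabla\Phi(z_0)=0$ and $\|\nabla\Phi(z)\|\le6\sqrt MR(z)\le8M\|z-z_0\|$. Any segment either avoids the zeros of $R$ or can be split at one, so $\Phi$ is $8M$-smooth.

Since $\partial_yS\ge1/\sqrt K$ wherever $R>0$,

$$\|\nabla\Phi\|^2\ge4\Phi/K\quad\text{everywhere}.\tag{10}$$

Moreover $\Phi(x,0)=\phi(x)$, and for each $x$ we have $\Phi(x,y)=0$ when $y$ is sufficiently negative. At $z_t=(x(t),0)$ the gradient of $\Phi$ is $(G(t),4\rho(t))$.

**Step 2: removing the fourth partial derivative on the path.** Let $\delta=1/(32M)$. Let $B_t\subset\mathbb R^4$ be the open ball of radius $\delta\rho(t)$ around $z_t$, and let $T=\bigcup_tB_t$.

Prescribe value $0$ and gradient $(0,4\rho(t))$ at each $z_t$. Prescribe zero value and gradient outside $T$. These data satisfy (W) with constant $4/\delta$:

- Between two path points the Taylor remainder is zero, and $\rho=\|G^H\|$ is $A$-Lipschitz, with $A\le1/\delta$.
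- A point outside $T$ has distance at least $\delta\rho(t)$ from $z_t$.
- Between two points outside $T$ all data vanish.

Theorem A.1 gives a $(20/\delta)$-smooth extension $\chi$. The data are odd in $y$, so we may replace $\chi$ by its odd part in $y$. Then $\chi(x,0)=0$ for all $x$. On $B_t$ we have $\|\nabla_x\chi\|\le20\rho(t)$ and $|\chi|\le14\delta\rho(t)^2$. Define

$$f(x,y)=\Phi(x,y)-\tfrac1{80}\chi(x,80y).$$

This function is $L_0$-smooth with $L_0=8M+1600/\delta$. It satisfies $f(x,0)=\phi(x)$ and $\nabla f(z_t)=(G(t),0)$.

**Step 3: the PL inequality.** If $(x,80y)\notin T$, then $f$ and $\Phi$ have the same value and gradient at $(x,y)$, and (10) applies.

Otherwise $(x,80y)\in B_t$ for some $t$, and then also $(x,y)\in B_t$. With $\rho=\rho(t)$,

$$\|\nabla_xf\|\ge\|G(t)\|-8M\delta\rho-\tfrac{20}{80}\rho\ge\rho/2.$$

Since $\|\nabla\Phi(z_t)\|\le5\rho$, we also have

$$|f-K\rho^2|\le(5\delta+4M\delta^2+14\delta)\rho^2\le\rho^2.$$

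Hence $0<f\le2K\rho^2$ and $\|\nabla f\|^2\ge f/(8K)$.

In both cases $f\ge0$ and $\|\nabla f\|^2\ge f/(8K)$. Since $T\subset\{|y|<\delta\}$, we have $f(0,y)=0$ for sufficiently negative $y$. So $\min f=0$. ∎

By induction on $k$, the method run on $f$ receives exactly the adversary's answers and produces the same iterates. Lemma B.1 gives $F(t_N)\ge Ke^{-30\Gamma_N/K}$. Together with Lemmas B.4 and B.5, this proves (2) and Theorem 4.1. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 4.4

Let $y_i$ and $D_i$ be the position and the average $m_k$ at move $i=0,1,\dots$, and let $\eta=1/(2L)$. The iterate is constant between moves, so

$$y_{i+1}=y_i-\eta D_i,\qquad D_{i+1}=B_iD_i+(1-B_i)\nabla f(y_{i+1}),\qquad0\le B_i\le\tfrac12.$$

After the last move before time $N$, define $D_{i+1}$ by this formula with $B_i=0$. The error $r_i=D_i-\nabla f(y_i)$ satisfies $r_0=0$ and

$$\|r_{i+1}\|^2\le\tfrac14\big(\|r_i\|+\tfrac12\|D_i\|\big)^2\le\tfrac12\|r_i\|^2+\tfrac18\|D_i\|^2.$$

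By smoothness,

$$f(y_{i+1})\le f(y_i)-\tfrac1{4L}\|\nabla f(y_i)\|^2-\tfrac1{8L}\|D_i\|^2+\tfrac1{4L}\|r_i\|^2.$$

Hence $\mathcal V_i=f(y_i)-f^*+\|r_i\|^2/L$ satisfies $\mathcal V_0=\Delta$ and

$$\mathcal V_{i+1}\le\mathcal V_i-\tfrac1{4L}\big(\|\nabla f(y_i)\|^2+\|r_i\|^2\big).\tag{11}$$

A move contributes at most $1$ to $\Gamma_N$. The waiting iterations after it have $\prod\beta_k>1/2$, so together they contribute at most $\log2$. There are therefore at least $\Gamma_N/2$ moves before time $N$.

Summing (11) proves the first claim. Under (H2), (11) gives $\mathcal V_{i+1}\le(1-\frac1{4\kappa})\mathcal V_i$, which proves the second. ∎

### C.2 Proof of Theorem 4.5

Write $g_k=\nabla f(x_k)$, $b_k=p/(k+p)$ and $m_{-1}=0$, and let $\xi_k$ be the gradient noise. Put $s_k=\mathbb E\|m_k\|^2$. We have

$$g_k+\xi_k=m_k+\tfrac kp(m_k-m_{k-1}),\qquad\mathbb E\langle\xi_k,m_k\rangle\le b_k\varsigma^2.$$

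Therefore

$$\mathbb E\langle g_k,m_k\rangle\ge s_k+\tfrac k{2p}(s_k-s_{k-1})-b_k\varsigma^2.$$

Define $\mathcal E_k=\mathbb E[f(x_k)-f^*]+\eta(\frac k{2p}+\frac14)s_{k-1}$. Smoothness and $\frac1{2p}+\frac{L\eta}2\le\frac12$ give

$$\mathcal E_{k+1}-\mathcal E_k\le-\tfrac\eta4(s_k+s_{k-1})+\eta b_k\varsigma^2.$$

In particular, $\mathcal E_{k_0}\le\Delta'$.

Let $c_k=\mathbb E\langle g_k,m_{k-1}\rangle$ and take $k\ge k_0$, so that $b_k\le L\eta$. By smoothness and Young's inequality,

$$c_{k+1}-c_k\ge b_k\mathbb E\|g_k\|^2-b_kc_k-L\eta s_k\ge\tfrac{b_k}2\mathbb E\|g_k\|^2-\tfrac{L\eta}2s_{k-1}-L\eta s_k.$$

Also $|c_k|\le\frac12\mathbb E\|g_k\|^2+\frac12s_{k-1}\le L\mathcal E_k$, because $L\eta k\ge p$. Thus $\mathcal V_k=\mathcal E_k-c_k/(4L)$ lies between $\frac34\mathcal E_k$ and $\frac54\mathcal E_k$, and

$$\mathcal V_{k+1}-\mathcal V_k\le-\tfrac{b_k}{8L}\mathbb E\|g_k\|^2-\tfrac\eta8s_{k-1}+\eta b_k\varsigma^2.\tag{12}$$

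Summing (12) and using $\sum_{k=k_0}^{N-1}b_k\ge p\log\frac{N+p}{k_0+p}$ proves the first claim.

Now assume (H2). Since $b_k(\frac k{2p}+\frac14)\le\frac12$, the two negative terms in (12) sum to at most $-b_k\mathcal E_k/(4\kappa)$. Hence

$$\mathcal V_{k+1}\le\big(1-\tfrac{b_k}{5\kappa}\big)\mathcal V_k+\eta b_k\varsigma^2.$$

Iterating gives $\mathcal V_N\le\big(\frac{k_0+p}{N+p}\big)^{p/(5\kappa)}\mathcal V_{k_0}+5\kappa\eta\varsigma^2$. The second claim follows from $\mathcal E_N\le\frac43\mathcal V_N$ and $\mathcal V_{k_0}\le\frac54\Delta'$. ∎

## D Proof of Proposition 4.6

Let $\omega_i$ be the midpoints of $2N^2$ equal subintervals of $[1,2]$. Take $f(x)=\frac12\sum_i\omega_i(x^{(i)})^2$ and $x_0=(1,\dots,1)$, so that $\Delta\le2N^2$.

Fix the weights and stepsizes. Put $W_k=\prod_{j=1}^k\beta_j^{-1}$ and $a_k=(1-\beta_k)W_k\ge0$. Then $a_0=1$ and $\sum_{j\le k}a_j=W_k$. Coordinate $i$ of $x_k$ equals $X_k(\omega_i)$, where the polynomials $X_k$ and $Q_k$ are given by

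$$X_0=1,\qquad Q_k=\omega\sum_{j\le k}a_jX_j,\qquad X_{k+1}=X_k-\frac{\eta_k}{W_k}Q_k.$$

With $Q_{-1}=0$, the classical Christoffel–Darboux computation gives

$$Q_k'X_{k+1}-Q_kX_{k+1}'=Q_k'X_k-Q_kX_k'=Q_{k-1}'X_k-Q_{k-1}X_k'+a_kX_k^2.$$

Therefore $J:=\sum_{j<N}a_jX_j^2=Q_{N-1}'X_N-Q_{N-1}X_N'$.

Let $\|\cdot\|_\infty$ be the supremum norm on $[1,2]$. Markov's inequality states that $\|P'\|_\infty\le2N^2\|P\|_\infty$ for polynomials $P$ of degree at most $N$. By Cauchy–Schwarz, $|Q_{N-1}|\le2\sqrt{W_{N-1}J}$ on $[1,2]$. Hence

$$\|J\|_\infty\le8N^2\sqrt{W_{N-1}\|J\|_\infty}\;\|X_N\|_\infty.$$

Since $J\ge1$, we get $\|X_N\|_\infty^2\ge1/(64N^4W_{N-1})$.

Every point of $[1,2]$ is within $1/(4N^2)$ of some $\omega_i$. So Markov's inequality also gives $\max_i|X_N(\omega_i)|\ge\|X_N\|_\infty/2$. We conclude that

$$f(x_N)\ge\tfrac18\|X_N\|_\infty^2\ge\frac{\Delta}{1024N^6W_{N-1}}.\qquad∎$$
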